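\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{When Is a Naive Crowd Wise?\\ Sequential Learning in Random Order\\ on Nearly Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a friendship network act once each, in uniformly random order. Each has a Gaussian signal, sees the beliefs of the friends who have already acted, and naively treats those beliefs as independent evidence. We ask when a typical agent learns the state, on large networks whose degrees are nearly equal and much larger than the logarithm of the population. When a local path-counting statistic is asymptotically the same for all agents, we give a necessary and sufficient condition: society learns if and only if the network's \emph{redundancy} is at most one. Otherwise every cohort of movers is confidently wrong with probability bounded away from zero. Clustering has a sharp threshold at $1/\ln4\approx0.72$. Society mislearns whenever all clustering coefficients are bounded away from this value from above. If they have a common limit no larger than $1/\ln 4$, and agents who are not friends share a vanishing fraction of their friends, society learns. On spatial random networks, society mislearns in dimensions one and two, and learns in higher dimensions when the link probability is at most $1/4$.
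\end{abstract}

\newpage
\section{Introduction}

Consider a population with a standing network of friendships, and a new question on which everyone must eventually take a position. Farmers judge a new seed, parents a new school, and readers a new rumor. Each person decides at a moment set by her own circumstances, after consulting those of her friends who have already decided. The friendships persist from one question to the next, while the order of decisions is largely a matter of chance.

People in this position tend to overlook that their friends have been listening to one another. Eyster and Rabin (2010) show that this mistake can lead a society to confident and wrong beliefs. Dasaratha and He (2020) ask how the outcome depends on the network. They show that a naive agent counts each signal once for every path by which it reaches her. In a single infinite sequence of agents this gives early movers lasting influence, so learning fails whenever all late agents have at least two neighbors. They compute the probability of failure for networks with uniform weights and for networks with two groups.

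In those two networks, everyone is connected to the same few first movers. A large society is different, because many people in different places move before any of their friends do. Their errors might average out. But path counts grow exponentially, so a signal that happens to be repeated a little more often might also drown out the others. Which of these happens, and what features of the friendship network decide it?

We study this question on networks where everyone has about $d$ friends and $d$ is much larger than the logarithm of the population. We maintain these assumptions throughout. Such networks have no hubs, so any excess influence must be created by the learning process. We call society \emph{wise} if each agent's expected error vanishes as the network grows.

Our main result (Theorem \ref{thm:main}) characterizes wisdom by one number. Take an agent who moves when about $L$ of her friends have moved, and consider a typical path by which a signal reaches her. The \emph{redundancy} $\rho$ is the exponential rate, in $L$, of the number of paths by which that same signal reaches her. Provided this local statistic is asymptotically the same for all agents, society is wise if $\rho\le1$ and mislearns if $\rho>1$. The outcome for late movers, who rely on exponentially many paths, is therefore determined by the experience of very early movers.

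We then relate wisdom to familiar features of networks. An agent's clustering coefficient is the fraction of pairs of her friends who are friends with each other. If all clustering coefficients exceed $1/\ln4$ by a fixed margin, society mislearns, whatever the rest of the network looks like (Proposition \ref{prop:cluster}). The constant is sharp. When all agents have clustering near $c$ and non-friends have $o(d)$ friends in common, $\rho=c\ln4$ exactly. In a society made of many close-knit groups joined by random links, wisdom is lost when the share of within-group friendships passes $1/\sqrt{\ln4}$, or about $85\%$.

Geography matters as well (Proposition \ref{prop:space}). Suppose agents live on a lattice and each pair within a large radius is linked with a fixed probability $q$. In one or two dimensions society mislearns for every $q>0$, even if clustering is very small. In three or more dimensions it is wise when $q\le1/4$.

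\subsection{Related Literature}

\subsubsection{Naive Learning on Networks}

We use the behavioral rule of Eyster and Rabin (2010) in the Gaussian form of Dasaratha and He (2020), and we rely on the latter paper's path-counting formula. Eyster and Rabin (2014) extend the negative result to a broad class of imitative rules. Dasaratha and He (2021) find experimentally that denser networks learn worse. The impossibility results concern one fixed infinite network. We take limits over growing finite societies, so wisdom in our sense does not contradict them.

This way of posing the question comes from Golub and Jackson (2010), who study repeated DeGroot averaging. With equal weights on friends, their criterion makes every connected, aperiodic network in our class wise. The distinctions we find have no counterpart in that model.

\subsubsection{Learning in Random Order}

Bahar, Arieli, Smorodinsky, and Tennenholtz (2020) study rational agents who move in random order on a fixed network. Arieli, Sandomirskiy, and Smorodinsky (2020) give a local sufficient condition for such agents to learn, and construct symmetric networks of large girth that satisfy it. Guo, Xiong, and Gao (2026) study the robustness of learning in random order. We adopt the same timing. Our agents are naive and their actions reveal their beliefs, and the condition we obtain is necessary as well as sufficient.

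\subsubsection{Counting Paths in Random Environments}

Mathematically, the influences on a naive agent form the endpoint distribution of a directed polymer, and we borrow several ideas from that literature. The link between slow growth and concentration is due to Carmona and Hu (2002) and Comets, Shiga, and Yoshida (2003). Nagahata and Yoshida (2010) develop it for linear particle systems on lattices, and Cosco, Seroussi, and Zeitouni (2021) treat polymers on general graphs. We also use fractional moments (Kahane and Peyri\`ere, 1976; Comets and Vargas, 2006), a planted path (Birkner, 2004), and a second-moment criterion (Liggett, 1985, Chapter IX). Our result in two dimensions is analogous to that of Lacoin (2010). Its proof is different, and adapts a Green function argument of Carmona and Hu (2006) and Nagahata and Yoshida (2010).

The main new step is to show that the fractional-moment condition is necessary, including at the boundary $\rho=1$. The corresponding result of Comets and Vargas (2006) uses the polynomial growth of the lattice and a concentration inequality for the logarithm of the partition function. We have neither tool. Our networks may grow exponentially, and moving a single agent in the order can destroy nearly all paths. We compare the planted and actual processes by a change of speed instead. The clustering threshold, which comes from an isoperimetric inequality on the hypercube, also appears to be new.

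\section{Model}

\subsection{Naive Learning in Random Order}

The state $\omega\in\{0,1\}$ has a uniform prior. Agents are the vertices of a finite simple undirected graph $G$ with $N$ vertices, and we write $u\sim v$ if $u$ and $v$ are friends. Given $\omega$, agents receive independent signals $s_v\sim\mathcal N(2\omega-1,\sigma^2)$, with log-likelihood ratios $\tilde s_v=2s_v/\sigma^2$.

Agent $v$ moves at time $t_v$. These times are i.i.d.\ uniform on $[0,1]$ and independent of the state and signals. She observes the actions of her friends who moved earlier and reports her belief $a_v\in[0,1]$ that $\omega=1$. She takes each observed action to reflect only the private signal of the friend who chose it. With $\tilde a_v=\ln\frac{a_v}{1-a_v}$, this means
\[
\tilde a_v=\tilde s_v+\sum_{u\sim v:\ t_u<t_v}\tilde a_u .
\]

Let $b_{v,u}$ be the number of paths in $G$ from $v$ to $u$ along which move times decrease, with $b_{v,v}=1$. Iterating the rule gives $\tilde a_v=\sum_u b_{v,u}\tilde s_u$, as in Dasaratha and He (2020). Put
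\[
Z_v=\sum_u b_{v,u},\qquad H_v=\sum_u\left(b_{v,u}/Z_v\right)^2 .
\]
The ratio $b_{v,u}/Z_v$ is the \emph{influence} of $u$ on $v$, and $H_v$ measures how concentrated influence is. Given the move times, $\tilde a_v$ is Gaussian in each state, and
\begin{equation}\label{eq:error}
\PP[\tilde a_v<z\mid\omega=1,(t_u)]=\Phi\left(-\frac{1-z\sigma^2/(2Z_v)}{\sigma\sqrt{H_v}}\right).
\end{equation}
The case $\omega=0$ is symmetric.

\subsection{Wisdom and Mislearning}

We fix $\sigma$ and consider a sequence of networks with $N$ strictly increasing. All limits and $o(\cdot)$ terms refer to this sequence unless we say otherwise. Let $d$ be the maximum degree.

\begin{assumption}\label{as:reg}
The minimum degree is $(1-o(1))d$, and $\ln N=o(d)$.
\end{assumption}

\begin{defn}
Society is \emph{wise} if $\max_v\E|a_v-\omega|\to0$.
\end{defn}

\begin{defn}
Society \emph{mislearns} if there is $p>0$ such that, for all $\epsilon>0$ and all $0\le t'<t''\le1$,
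\[
\liminf\ \min_v\ \PP\big[\,|a_v-\omega|>1-\epsilon\ \big|\ t_v\in[t',t'']\,\big]\ge p .
\]
\end{defn}

Mislearning is much stronger than the absence of wisdom. It says that every agent risks being almost certain of the wrong state, and that the risk remains if she is among the last one percent to move.

When the friendship network is itself random, our statements hold for almost every sequence of realized networks.

\section{Redundancy and Learning}

\subsection{The Redundancy of a Network}

An agent who moves at time $L/d$ observes about $L$ friends. For fixed $L>0$, define
\[
R_L(v)=\frac{\E\left[\sum_u b_{v,u}\ln b_{v,u}\ \middle|\ t_v=L/d\right]}{\E\left[\sum_u b_{v,u}\ \middle|\ t_v=L/d\right]},
\]
with $0\ln0=0$. Each path delivers one signal to $v$, and $R_L(v)$ is the average, over paths, of the log of the number of times that signal is delivered. It is zero on a tree. It is also local: the denominator is at most $e^L$, so the expected number of agents involved is bounded however large $d$ and $N$ are.

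\begin{defn}
The sequence of networks is \emph{homogeneous} if for every $L>0$ there is a number $R_L$ with $\max_v|R_L(v)-R_L|\to0$. Its \emph{redundancy} is then
\[
\rho=\sup_{L>0}R_L/L .
\]
\end{defn}

\subsection{Condition for Wisdom}

\begin{thm}\label{thm:main}
Consider a homogeneous sequence of networks satisfying Assumption \ref{as:reg}. If $\rho\le1$, society is wise. If $\rho>1$, society mislearns.
\end{thm}

The condition does not involve the quality of signals. When it fails, the proof shows that with probability bounded away from zero, a single person has influence bounded away from zero on a given agent. Opinion leaders thus arise from the order of moves alone.

\begin{rem}
Suppose each network is vertex-transitive, so that all agents occupy equivalent positions. The numerator and denominator of $R_L(v)$ are monotone in $L$, and they are bounded along the sequence for each $L$. By Helly's selection theorem, every subsequence has a homogeneous subsequence. So under Assumption \ref{as:reg}, an arbitrary sequence of vertex-transitive networks is wise if and only if $\limsup R_L(v)\le L$ for every $L$.
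\end{rem}

To see why the threshold is one, note that an agent at time $L/d$ has about $e^L$ paths in expectation. If $\rho>1$, the paths that make up this expectation come in bundles of size about $e^{\rho L}$, which is more than the expected total. Such bundles must be rare, so the typical number of paths grows more slowly than its mean. A quantity can lag its mean in this way only if it grows in large lumps. Here a large lump is a single agent who accounts for a sizable share of all paths.

For the converse, we plant one extra chain of communication among the move times. In the planted model the number of paths keeps up with $e^L$, and we show that $\rho\le1$ forces influence to be dispersed most of the time. While influence is dispersed, planting changes the rate at which relevant agents appear by a factor close to one. The actual model can therefore reproduce the planted model if it is given slightly more time. So the number of paths keeps up with its mean in the actual model too, which rules out large lumps.

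\section{Clustering}

\subsection{A Sharp Threshold}

Let $c_v$ be the fraction of pairs of $v$'s friends who are themselves friends.

\begin{prop}\label{prop:cluster}
Suppose Assumption \ref{as:reg} holds.
\begin{enumerate}
\item[(i)] If $\liminf\min_v c_v>1/\ln4$, society mislearns.
\item[(ii)] Suppose $\max_v|c_v-c|\to0$, and the largest number of common friends of two distinct agents who are not friends is $o(d)$. Then the sequence is homogeneous and $\rho=c\ln4$. So society is wise if $c\le1/\ln4$ and mislearns otherwise.
\end{enumerate}
\end{prop}

Part (i) does not require homogeneity. To understand the constant, consider a path with about $L$ links. About $cL$ of its intermediaries can be skipped, because the agents on either side are friends. About $cL$ other agents can be inserted, because they know both ends of a link and move at a time between them. This suggests $2^{2cL}$ versions of the path, which exceeds $e^L$ when $c>1/\ln4$. The changes need not be compatible with one another, but an isoperimetric inequality shows that the count is a valid lower bound on average.

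For instance, arrange agents in a square table and let each be friends with everyone in her row and her column. Then $c=1/2$ and society is wise, although every row and column is a complete network that would mislearn in isolation. On a ring where each agent knows the $d$ nearest others, $c=3/4$ and society mislearns. It still mislearns if everyone is given $d/100$ more friends in any pattern, since $0.75/1.01^2>1/\ln4$.

\subsection{Many Groups}

\begin{example}\label{ex:groups}
Fix $h\in[0,1]$, and let $N/D\to\infty$ and $\ln N=o(D)$. Divide society into groups of equal size $(h+o(1))D$. Agents in the same group are friends, and each other pair is linked independently with probability $(1-h)D/N$. Society is wise if $h\le1/\sqrt{\ln4}\approx0.849$ and mislearns otherwise.
\end{example}

Here $h$ is the share of an agent's friends who belong to her own group, and degrees are held fixed as $h$ varies. With two groups on a weighted network, Dasaratha and He (2020) find that homophily lowers the probability of mislearning. With many groups, enough homophily changes the outcome from wisdom to mislearning. A signal is then repeated within a group faster than it is mixed with signals from other groups.

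\section{Geography}

Longer cycles also create redundancy. Let $w_j(v)$ be the number of closed walks of length $j$ from $v$, and put
\[
\kappa_j=\limsup\ \max_v\ w_j(v)/d^{\,j-1}.
\]
Thus $\kappa_3$ is the limiting maximum clustering coefficient, and $\kappa_j$ is its analog for cycles of length $j$. The next result does not require homogeneity.

\begin{prop}\label{prop:cycles}
If Assumption \ref{as:reg} holds and $\sum_{j\ge3}\kappa_j<1$, society is wise.
\end{prop}

In a \emph{spatial network}, agents are the points of the torus $(\mathbb Z/m\mathbb Z)^k$. Each pair at sup-distance at most $r$ is linked independently with probability $q$. We fix the dimension $k$ and $q\in(0,1]$, and let $r\to\infty$ with $m/r\to\infty$ and $\ln m=o(r^k)$.

\begin{prop}\label{prop:space}
Consider a sequence of spatial networks.
\begin{enumerate}
\item[(i)] If $k\le2$, society mislearns for every $q\in(0,1]$.
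\item[(ii)] If $k\ge3$ and $q\le1/4$, or if $k\ge5$, society is wise.
\end{enumerate}
\end{prop}

Taking $q$ small makes clustering as low as we like, yet it does not make a planar society wise. In the plane, two chains of communication that separate keep meeting again, and the resulting double counting accumulates over distance.

\section{Conclusion}

On large, nearly regular networks, neglect of redundancy need not prevent learning. For homogeneous networks we have found exactly when it does, in terms of a local count of repeated signals. Clustering and low dimension can each cause mislearning, and we have identified the exact level of clustering beyond which mislearning is unavoidable.

Our results do not cover very unequal degrees, degrees of order $\ln N$ or less, or actions that reveal beliefs only coarsely. We also leave open whether spatial networks with $q=1$ are wise in dimensions three and four.

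\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs}

\subsection{Preliminaries}

For a nonzero vector $b$ of nonnegative integers indexed by vertices, write
\[
Z=\sum_x b(x),\qquad \mu=b/Z,\qquad H=\sum_x\mu(x)^2,\qquad J_y=\sum_{x\sim y}\mu(x)\in[0,1].
\]
The \emph{drift} of a process is its expected instantaneous rate of change given the past. Norms $\|\cdot\|$ are Euclidean.

\subsubsection*{Reversing time}

Fix an agent $v$. Let $\tau_v=0$, and let the other $\tau_u$ be i.i.d.\ uniform on $[0,d]$. Let $b_s(u)$ count the paths from $v$ to $u$ along which $\tau$ increases and stays at most $s$. Taking $\tau_u=d\cdot((t_v-t_u)\bmod1)$ shows that $b_s$ has the law of $(b_{v,u})_u$ given $t_v=s/d$.

Let $\mathcal F_s$ reveal the values $\tau_u\le s$, and let $U_s$ be the set of unrevealed vertices. Each $y\in U_s$ is revealed at rate $1/(d-s)$, and then $b(y)$ jumps from $0$ to $J_yZ$.

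For $0\le t'<t''<1$, define
\[
g=1-\frac{\E[\ln Z_{t''d}-\ln Z_{t'd}]}{(t''-t')d},\qquad \bar H=\E\big[H_v\mid t_v\in[t',t'']\big].
\]

\begin{lem}\label{lem:growth}
For fixed $t'<t''<1$, uniformly in $v$, we have $\bar H/4-o(1)\le g\le4\bar H+o(1)$.
\end{lem}

\begin{proof}
Let $D_x(s)$ be the number of friends of $x$ in $U_s$, and put $\delta_s=\max_x|D_x(s)/(d-s)-1|$. Each $D_x(s)$ is binomial with $(1-o(1))d$ trials and success probability $1-s/d$. Hoeffding's inequality and $\ln N=o(d)$ give $\E\delta_s=o(1)$ uniformly in $s\le t''d$. Exchanging sums, and using $J_y^2\ge\sum_{x\sim y}\mu(x)^2$,
\[
\Big|\frac1{d-s}\sum_{y\in U_s}J_y-1\Big|\le\delta_s,\qquad I_s:=\frac1{d-s}\sum_{y\in U_s}J_y^2\ge H_s-\delta_s .
\]
Let $\bar I$ be the average of $\E I_s$ over $[t'd,t''d]$. The average of $\E H_s$ is $\bar H$, so $\bar I\ge\bar H-o(1)$.

Revealing $y$ adds $\ln(1+J_y)$ to $\ln Z$, and $J-J^2/2\le\ln(1+J)\le J-J^2/4$ on $[0,1]$. Hence $\bar I/4-o(1)\le g\le\bar I/2+o(1)$.

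Revealing $y$ also changes $H$ to
\[
\frac{H+J_y^2}{(1+J_y)^2}\ge H-2J_yH+\frac{J_y^2}4 .
\]
So the drift of $H_s$ is at least $I_s/4-2H_s-2\delta_s$. Since $H_s\in[0,1]$ and the length of the interval tends to infinity, $\bar I\le8\bar H+o(1)$. The three bounds give the lemma.
\end{proof}

\subsubsection*{A Poisson model}

Embed $G$ in an exactly $d$-regular graph $\hat G$ as follows. Take $2d$ copies of $G$, indexed cyclically, and join the copies of each vertex $x$ by a circulant graph of degree $d-\deg x$. Each vertex gains $o(d)$ \emph{added} edges. Rotating the copies is an automorphism, so estimates for starting points in $G$ hold for all starting points in $\hat G$. Let $P$ be the adjacency matrix of $\hat G$ divided by $d$, and let $\Delta=P-\mathrm{Id}$.

Give each vertex of $\hat G$ an independent Poisson clock of rate $1/d$. A \emph{chain} from $x$ is a walk $x=y_0\sim y_1\sim\dots\sim y_j$, with $j\ge0$, together with increasing times at which $y_1,\dots,y_j$ ring. Under $\PP_x$, let $B_t(y)$ count the chains from $x$ to $y$ that use times in $(0,t]$. In this model $Z,\mu,H,J$ are computed from $B_t$ on $\hat G$. A ring of $y$ adds $\sum_{z\sim y}B(z)=J_yZ$ to $B(y)$. We have $J_y=d(P\mu)(y)$, so $\sum_yJ_y=d$. We now put
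\[
I=\frac1d\sum_yJ_y^2=d\|P\mu\|^2,\qquad\text{so that } H\le I\le1 .
\]
The drift of $Z_t$ is $Z_t$, so $W_t=e^{-t}Z_t$ is a martingale with mean one. Since $(1+J)^2-1\le3J$, we also have $\E_xZ_t^2\le e^{3t}$.

The next lemma says that the Poisson model describes each short block of reversed time, even after conditioning on the past. For $x\in G$, let $b^{x,s}(u)$ count the paths in $G$ from $x$ to $u$ whose vertices after the first differ from $x$ and have increasing values of $\tau$ in $(s,s+L]$. Splitting a path at its last vertex with $\tau\le s$ gives
\begin{equation}\label{eq:split}
b_{s+L}=\sum_xb_s(x)\,b^{x,s}.
\end{equation}

\begin{lem}\label{lem:transfer}
Fix $L>0$, $t''<1$, and $\theta\in(0,1)$. Let $F(b)$ be any of $Z$, $\ln Z$, $\sum_ub(u)^\theta$, and $\sum_ub(u)\ln b(u)$. Uniformly in $v$ and in $0\le s\le t''d-L$,
\[
\E\max_{x\in G}\Big|\E[F(b^{x,s})\mid\mathcal F_s]-\E_xF(B_L)\Big|\to0 .
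\]
\end{lem}

\begin{proof}
Within the block, vertices are revealed at rate at most $1/((1-t'')d)$. So, as in the Poisson model, $\E[Z(b^{x,s})^2\mid\mathcal F_s]\le e^{3L/(1-t'')}$. Since $0\le F\le Z^{3/2}$, replacing $F$ by $\min(F,C)$ changes both terms by $O(C^{-1/3})$. We may therefore assume $0\le F\le C$ for a constant $C$.

We first compare unconditional means. Each vertex of $G$ other than $v$ and $x$ falls in the block independently with probability $L/d$, at a uniform time. Couple this with its clock so that, with probability $(L/d)e^{-L/d}$, it falls in the block and its clock rings exactly once in $(0,L]$, at the matching time. Call a path \emph{common} if all its vertices after $x$ are of this kind and their times increase. For each $j$, there are $(1-o(1))d^j$ self-avoiding walks of length $j$ from $x$ in $G$ that do not enter $v$. So the expected number of common paths is $\sum_jL^j/j!-o(1)=e^L-o(1)$. In each model the expected total count is at most $e^L$. Hence with probability $1-o(1)$ both models count only common paths, and $\E F(b^{x,s})=\E_xF(B_L)+o(1)$ uniformly.

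It remains to control the conditioning. Given $\mathcal F_s$, the block can be generated as $U_s\cap S$ with fresh uniform times, where $S$ contains each vertex independently with probability $p=L/(d-s)$. So
\[
\xi_x:=\E[F(b^{x,s})\mid\mathcal F_s]=\sum_S\PP[S]\,f_S,
\]
where $f_S\in[0,C]$ depends only on $U_s\cap S$. The events $\{u\in U_s\}$ are independent.

We use the generalized H\"older inequality of Finner (1992). It states that if each $h_S\ge0$ depends only on the coordinates in $S$ of a vector with independent coordinates, and weights $\nu_S\ge0$ satisfy $\sum_{S\ni u}\nu_S\le1$ for all $u$, then $\E\prod_Sh_S^{\nu_S}\le\prod_S(\E h_S)^{\nu_S}$. Take $\nu_S=\PP[S]/p$ and $h_S=\exp(\lambda p(f_S-\E f_S))$. With Hoeffding's lemma, this gives
\[
\E e^{\lambda(\xi_x-\E\xi_x)}\le e^{\lambda^2pC^2/8}\qquad\text{for all real }\lambda .
\]
Therefore $\E\max_x|\xi_x-\E\xi_x|\le C\sqrt{p\ln(2N)/2}$, which tends to zero because $p=O(1/d)$.
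\end{proof}

\subsubsection*{Planting a chain}

Under $\tP_x$, run an independent simple random walk $X$ on $\hat G$ from $x$, jumping at rate one. Add a ring at each vertex to which it jumps, at the time of the jump. The walk follows a given $j$-step route at given times in $(0,t]$ with density $e^{-t}d^{-j}$. The Mecke formula for Poisson processes therefore gives, for $f\ge0$ and rings restricted to $(0,t]$,
\[
\E_x\sum_{\text{chains }\chi}f(\chi,\text{rings})=e^t\,\tE_xf(X_{[0,t]},\text{rings}).
\]
This has the following consequences.
\begin{enumerate}
\item[(P1)] The law of the rings up to time $t$ under $\tP_x$ has density $W_t$ with respect to $\PP_x$. In particular, $\tP_x[W_t\le w]\le w$.
\item[(P2)] Under $\tP_x$, given the rings up to time $t$, the law of $X_t$ is $\mu_t$.
\item[(P3)] Under $\tP_x$, $B$ is the Markov chain in which $y$ rings at rate $(1+J_y)/d$. This follows from (P1), because a ring of $y$ multiplies the density by $1+J_y$.
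\end{enumerate}
Put $Y_t=\ln B_t(X_t)$, so that $0\le Y_t\le\ln Z_t$. Lemma \ref{lem:transfer} with $s=0$ and the Mecke formula show that, for fixed $t$ and uniformly in $x$,
\begin{equation}\label{eq:R}
R_t(x)=\tE_xY_t+o(1).
\end{equation}
By (P1), $\tE_xZ_t\le e^{2t}$, so $\tP_x[\ln Z_t>2t+z]\le e^{-z}$. Hence
\begin{equation}\label{eq:moment}
\tE_xY_t^2\le\tE_x(\ln Z_t)^2\le10\max(1,t)^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We first prove one sufficient condition for mislearning and one for wisdom. Both use Assumption \ref{as:reg}, and neither uses homogeneity. Note that $Z_v$ is at least the number of $v$'s friends who precede her. So $Z_v\to\infty$ in probability, uniformly in $v$, even conditional on $t_v\in[t',t'']$.

\begin{lem}\label{lem:mis}
If $\liminf\min_vR_L(v)>L$ for some $L$, society mislearns.
\end{lem}

\begin{proof}
Let $\theta=1-\lambda$ with $\lambda\in(0,1)$. By the Mecke formula and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
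\[
\E_x\sum_yB_L(y)^\theta=e^L\,\tE_xe^{-\lambda Y_L}\le\exp\Big(\theta L-\lambda(\tE_xY_L-L)+\tfrac12\lambda^2\,\tE_xY_L^2\Big).
\]
By \eqref{eq:R} and \eqref{eq:moment}, we can fix $\lambda$ and $\gamma>0$ so that this is at most $e^{\theta(1-\gamma)L}$ for all $x$, far enough along the sequence.

Fix $t'<t''<1$ and let $\Sigma_s=\sum_ub_s(u)^\theta$. By \eqref{eq:split} and the subadditivity of $z\mapsto z^\theta$,
\[
\Sigma_{s+L}\le\sum_xb_s(x)^\theta\sum_ub^{x,s}(u)^\theta .
\]
Jensen's inequality and Lemma \ref{lem:transfer} give $\E\ln\Sigma_{s+L}-\E\ln\Sigma_s\le\theta(1-\gamma)L+o(1)$. Sum this over consecutive blocks in $[t'd,t''d]$. We have $Z^\theta\le\Sigma\le NZ^\theta$ and $\ln N=o(d)$, and a final incomplete block adds $O(1)$ to $\E\ln Z$. So $g\ge\gamma-o(1)$, and Lemma \ref{lem:growth} gives $\bar H\ge\gamma/4-o(1)$. As $\gamma$ does not depend on the interval, this extends to $t''=1$.

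It follows that, given $t_v\in[t',t'']$, we have $H_v\ge\gamma/8$ with probability at least $\gamma/8-o(1)$. On this event some agent has influence at least $\gamma/8$ on $v$. By \eqref{eq:error}, society mislearns with $p=(\gamma/8)\,\Phi(-\sqrt{8/\gamma}/\sigma)$.
\end{proof}

\begin{lem}\label{lem:wise}
Suppose that for every $\epsilon>0$ there are arbitrarily large $L$ such that, with $\alpha=(\ln L)^{-2}$,
\begin{equation}\label{eq:star}
\limsup\ \max_x\ \frac1L\int_0^L\tP_x[\mu_t(X_t)>\alpha]\,dt\le\epsilon .
\end{equation}
Then society is wise.
\end{lem}

\begin{proof}
Fix $\eta\in(0,1/8)$, and take a large $L$ satisfying \eqref{eq:star} with $\epsilon=\eta^3$. Call a vector $B$ \emph{heavy} if the vertices with $\mu(z)>\alpha$ have total $\mu$-mass greater than $\eta$, and \emph{light} otherwise. By (P2) and Markov's inequality, the planted process spends an expected time of at most $(\eta^2+o(1))L$ in heavy states before $L$. So this time is at most $\eta L$ with probability at least $1-\eta-o(1)$.

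Let $\varphi=2$ in heavy states and $\varphi=1+3\eta$ in light states. The \emph{capped process} is the Markov chain in which $y$ rings at rate $\min(1+J_y,\varphi)/d$. By (P3), it can be coupled with the planted process so that they separate before time $L$ with probability at most
\begin{equation}\label{eq:sep}
\int_0^L\tE_x\Big[\one\{\text{light}\}\frac1d\sum_yJ_y\one\{J_y>3\eta\}\Big]dt=\int_0^L\tP_x[\text{light},\ J_{y^*}>3\eta]\,dt .
\end{equation}
Here $y^*$ is a uniformly random friend of $X_t$, and the equality uses (P2).

Put $K=\eta/(5\alpha)$. Call a vertex \emph{recent} if it rang in $(t-K,t]$, and count $x$ as recent if $t<K$. By (P2), the expected $\mu_t$-mass of the vertices that are not recent is the probability that $X_t$ is not recent, which is at most $e^{-K}$. So this mass exceeds $\eta$ with probability at most $e^{-K}/\eta$. Each recent friend of $y^*$ is $x$, or has an original ring in the window, or has a planted ring in the window. Their number is therefore stochastically at most $1+\mathrm{Poisson}(2K)$. It exceeds $5K$ with probability at most $2^{1-5K}e^{2K}\le2e^{-K}$.

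Outside these two events, in a light state,
\[
J_{y^*}\le\eta+\eta+5K\alpha=3\eta .
\]
The three terms bound the vertices with mass above $\alpha$, those that are not recent, and the rest. So \eqref{eq:sep} is at most $3Le^{-K}/\eta$. This tends to zero as $L\to\infty$, because $K=\eta(\ln L)^2/5$. Also, $\tP_x[\ln Z_L<(1-\eta)L]\le e^{-\eta L}$ by (P1). For large $L$, and far enough along the sequence, we conclude that the following holds with probability at least $1-3\eta$: the capped process spends at most $\eta L$ in heavy states before $L$, and it has $\ln Z_L\ge(1-\eta)L$.

Now slow the capped process down by dividing all its rates by the current value of $\varphi$. Every rate is then at most $1/d$, so the slowed process can be built from the Poisson model by ignoring some rings. Rings act monotonically on $B$ and never decrease it, so the Poisson model dominates the slowed process coordinate by coordinate. On the event above, the slowed process completes the first $L$ time units of the capped process by time $\int_0^L\varphi\,dt\le(1+4\eta)L=:L'$. Since $\ln Z\ge0$, for all $x$,
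\[
\E_x\ln Z_{L'}\ge(1-3\eta)(1-\eta)L\ge(1-8\eta)L' .
\]

Return to the actual model, with blocks of length $L'$. By \eqref{eq:split} and concavity,
\[
\ln Z_{s+L'}-\ln Z_s\ge\sum_x\mu_s(x)\ln Z(b^{x,s}).
\]
Take expectations using Lemma \ref{lem:transfer}, and sum over blocks. For $t'=0$ and any fixed $t''<1$, this gives $g\le8\eta+o(1)$. By Lemma \ref{lem:growth}, $\bar H\le32\eta+o(1)$. Letting $\eta\to0$ and $t''\to1$ yields $\max_v\E H_v\to0$. By \eqref{eq:error}, society is wise.
\end{proof}

We now turn to the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\rho>1$, Lemma \ref{lem:mis} applies. Suppose $\rho\le1$, so that $\beta_t:=1-R_t/t\in[0,1]$ for all $t$. Fix $\epsilon\in(0,1)$. We verify \eqref{eq:star} with $4\epsilon$ in place of $\epsilon$.

\emph{Step 1: Choosing two scales.} Let $\ell_i=e^{i^2}$ and $A_i=\inf\{\beta_t:1\le t\le\ell_i\}$. For infinitely many $i$,
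\[
A_i-A_{i+1}\le\epsilon\big(A_{i+1}+(i+1)^{-12}\big).
\]
Otherwise, for all large $i$ we would have both $A_i\ge(1+\epsilon)A_{i+1}$ and $A_i\ge\epsilon(i+1)^{-12}$. The first inequality forces geometric decay, which contradicts the second.

Take such an $i$, as large as needed below. Put $L=\ell_{i+1}$, so that $\alpha^3=(i+1)^{-12}$, and put $\Lambda=\alpha^3L$. Choose $\ell\in[1,\ell_i]$ with $\beta_\ell\le A_i+\epsilon\alpha^3$. Then
\begin{equation}\label{eq:scale}
\beta_\ell-\beta_t\le\epsilon(\beta_t+2\alpha^3)\quad\text{for all }t\in[1,L],\qquad\text{and}\qquad\sqrt{\ell L}\le e^{-i}L\le\epsilon\Lambda/6 .
\end{equation}

\emph{Step 2: $Y_t$ rarely exceeds $t+\Lambda$.} Fix $t\in[\ell,L]$ and let $n=\lfloor t/\ell\rfloor$. Let $Y^{(j)}$ be the log of the number of chains from $X_{(j-1)\ell}$ to $X_{j\ell}$ that use times in $((j-1)\ell,j\ell]$. Put $T=\sum_{j\le n}Y^{(j)}$. Concatenating such chains and appending the rest of the planted walk shows that $Y_t\ge T$.

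Given the walk and the rings up to time $(j-1)\ell$, the variable $Y^{(j)}$ has the law of $Y_\ell$ started from $X_{(j-1)\ell}$. By homogeneity, \eqref{eq:R}, and \eqref{eq:moment}, its conditional mean is $R_\ell+o(1)$ and its conditional variance is at most $10\ell^2$. Hence $R_t\ge nR_\ell$, and
\[
\tE_x|T-nR_\ell|\le4\sqrt{\ell L}+o(1),\qquad
\tE_x[Y_t-T]=R_t-nR_\ell+o(1)\le t(\beta_\ell-\beta_t)+\ell+o(1).
\]
Now $Y_t-R_t\le(Y_t-T)+|T-nR_\ell|$. So by \eqref{eq:scale}, far enough along the sequence,
\[
\tE_x(Y_t-R_t)^+\le3\epsilon(t\beta_t+\Lambda)\qquad\text{for all }x .
\]
Since $t+\Lambda=R_t+(t\beta_t+\Lambda)$, Markov's inequality gives
\begin{equation}\label{eq:upper}
\limsup\ \max_x\ \tP_x[Y_t>t+\Lambda]\le3\epsilon .
\end{equation}

\emph{Step 3: Large atoms are rare.} Suppose $Y_t\le t+\Lambda$ and $\mu_t(X_t)>\alpha$. Then $I_t\ge H_t\ge\alpha^2$, and
\[
\ln W_t=Y_t-t-\ln\mu_t(X_t)\le\Lambda+\ln(1/\alpha)\le2\Lambda .
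\]
With $\theta=1/(2\Lambda)\le1/2$, this event therefore implies $I_tW_t^{-\theta}\ge\alpha^2/e$. By (P3) and $\sum_yJ_y=d$, the drift of $W_t^{-\theta}$ under $\tP_x$ is
\[
\frac{W_t^{-\theta}}d\sum_y\Big[(1+J_y)^{1-\theta}-1-(1-\theta)J_y\Big]\le-\frac\theta{16}\,I_tW_t^{-\theta},
\]
by Taylor's theorem. As $W_0=1$, we get $\tE_x\int_0^LI_tW_t^{-\theta}dt\le16/\theta=32\Lambda$. So the expected time during which the event holds is at most $32e\Lambda/\alpha^2=32e\alpha L$.

Combining this with \eqref{eq:upper} and Fatou's lemma, the left side of \eqref{eq:star} is at most $\ell/L+3\epsilon+32e\alpha$. This is at most $4\epsilon$ for large $i$. Lemma \ref{lem:wise} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cluster}}

We use the edge-isoperimetric inequality for the hypercube (Harper, 1964; Hart, 1976). In a family of $n$ distinct sets, at most $\frac12n\log_2n$ unordered pairs differ in exactly one element. Equality holds for a \emph{subcube}, that is, a family of the form $\{S:S_0\subseteq S\subseteq S_1\}$.

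\begin{proof}
Fix $L$ and work in reversed time on $G$. A path counted by $b_L(u)$ is determined by its set of vertices. Let $e(u)$ be the number of pairs of these sets that differ in exactly one vertex. Then
\begin{equation}\label{eq:iso}
\sum_ub_L(u)\ln b_L(u)\ge\ln4\sum_ue(u).
\end{equation}
The sum on the right counts pairs consisting of an increasing path $x_0,\dots,x_j$ from $v$ and an index $1\le i\le j-1$ with $x_{i-1}\sim x_{i+1}$.

Suppose every clustering coefficient is at least $c-o(1)$. Given $x_{i-1}$, there are $(c_{x_{i-1}}+o(1))d^2$ ordered pairs $(x_i,x_{i+1})$ of its friends who are friends with each other. For fixed $j$, only $O(d^{j-1})$ walks of length $j$ repeat a vertex. So for each $i$, at least $(c-o(1))d^j$ self-avoiding walks of length $j$ have $x_{i-1}\sim x_{i+1}$. Each is counted with probability $(L/d)^j/j!$. Hence
\[
\E\sum_ue(u)\ge c\sum_{j\ge1}(j-1)\frac{L^j}{j!}-o(1)=c\,e^L(L-1+e^{-L})-o(1).
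\]
If $c_x\to c$ uniformly, this holds with equality by dominated convergence. Since $\E Z_L\to e^L$,
\begin{equation}\label{eq:Rc}
R_L(v)\ge c\ln4\,(L-1+e^{-L})-o(1)
\end{equation}
uniformly in $v$. If $c\ln4>1$, the limit of the right side exceeds $L$ for large $L$. Part (i) follows from Lemma \ref{lem:mis}.

For part (ii), it suffices to show that \eqref{eq:iso} is an equality with probability $1-o(1)$. Both sides are at most $Z_L\ln Z_L$ and $\E Z_L^2$ is bounded, so \eqref{eq:Rc} then holds with equality up to $o(1)$. This gives homogeneity and $\rho=c\ln4$, and Theorem \ref{thm:main} applies.

Let $\mathcal C$ be the connected subgraph of $G$ induced by $\{u:b_L(u)>0\}$. Suppose every maximal $2$-connected subgraph of $\mathcal C$ is complete. Then all paths in $\mathcal C$ from $v$ to a given $u$ pass through the same sequence of cliques, entering and leaving each at the same vertices. Within each clique, an increasing path may use any subset of the vertices whose times lie between those of the entry and the exit. So the paths counted by $b_L(u)$ form a subcube, and \eqref{eq:iso} is an equality.

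Suppose instead that some maximal $2$-connected subgraph $Q$ is not complete. Let $w$ be the vertex through which paths from $v$ enter $Q$, with $w=v$ if $v\in Q$. Two nonadjacent vertices of $Q$ are joined in $Q$ by two internally disjoint paths. One of these does not have $w$ as an interior vertex. Shorten it to an induced path and let $y$ be an interior vertex. Then $y$ has two nonadjacent friends in $Q$, and both are connected to $v$ in $\mathcal C-y$.

So there is a list $v=z_0,z_1,\dots,z_j=y$ of distinct vertices with $j<Z_L$ and all $\tau_{z_i}\le L$, in which each vertex after the first is adjacent to an earlier one and the last is adjacent to two nonadjacent earlier ones. For fixed $j$, the expected number of such lists is at most
\[
j!\,d^{\,j-1}\cdot j^2\,o(d)\cdot(L/d)^j=o(1).
\]
Since $\PP[Z_L>M]\le e^L/M$ for every $M$, this case has probability $o(1)$.
\end{proof}

\subsection{Proof of Example \ref{ex:groups}}

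\begin{proof}
Each degree has mean $(1+o(1))D$. The number of common friends of two agents in different groups has mean $O(D^2/N)=o(D)$. Each of these counts is a constant plus a sum of independent indicators, so it differs from its mean by more than $\epsilon D$ with probability at most $2e^{-c(\epsilon)D}$, for some $c(\epsilon)>0$. There are at most $N^2$ counts and $\ln N=o(D)$. By the Borel--Cantelli lemma, almost surely all degrees are $(1+o(1))D$ and all pairs in different groups have $o(D)$ common friends.

So only $o(D^2)$ triangles at any agent leave her group, and $c_v\to h^2$ uniformly. Agents who are not friends lie in different groups. Proposition \ref{prop:cluster}(ii) therefore applies with $c=h^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cycles}}

\begin{proof}
The numbers $\kappa_j$ are the same for $\hat G$ as for $G$. Indeed, a closed walk of length $j$ whose $i$th edge is added can be specified by walking forward and backward from its start, leaving some other edge to close it. This gives $o(d)\,d^{j-2}$ choices.

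In the Poisson model, let $\Gamma_t=e^{-2t}\E_x[B_tB_t^{\top}]$ and $u(t)=\E_x[W_t^2I_t]=d\operatorname{tr}(P\Gamma_tP)$. A ring of $y$ adds $J_yZ$ to coordinate $y$, so
\[
\Gamma_t'=\Delta\Gamma_t+\Gamma_t\Delta+\operatorname{diag}_y\big(\E_x[W_t^2J_y^2]/d\big).
\]
The diagonal matrix is nonnegative and has trace $u(t)$. Solving this linear equation gives
\[
u(t)\le\psi(t)+\int_0^tu(s)\psi(t-s)\,ds,\qquad\text{where }\psi(t)=\max_yd\,(P^2e^{2t\Delta})_{yy}.
\]
Expand $e^{2t\Delta}=\sum_je^{-2t}\frac{(2t)^j}{j!}P^j$. Each coefficient integrates to $1/2$ over $t\ge0$. Also $d(P^2)_{yy}=1$, and $d(P^j)_{yy}\le1$ for all $j\ge1$. By dominated convergence, for every fixed $L$,
\[
\limsup\int_0^L\psi\le\frac12\Big(1+\sum_{j\ge3}\kappa_j\Big)=:1-\delta,\qquad\delta>0 .
\]
Integrating the inequality for $u$ gives $\limsup\max_x\int_0^Lu\le1/\delta$.

By (P2), (P1), and $H\le I\le1$,
\[
\tP_x[\mu_t(X_t)>\alpha]\le\frac{\tE_xH_t}\alpha\le\frac{\E_x[W_tI_t]}\alpha\le\frac{\sqrt{u(t)}}\alpha .
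\]
So the left side of \eqref{eq:star} is at most $(\ln L)^2/\sqrt{\delta L}$, and Lemma \ref{lem:wise} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:space}}

Let $D=(2r+1)^k$. By Hoeffding's inequality and the Borel--Cantelli lemma, the following hold almost surely, uniformly over agents. Degrees are $(q+o(1))D$, and the average displacement from an agent to her friends is $o(r)$. In particular, Assumption \ref{as:reg} holds.

\begin{proof}[Proof of (i)]
We show that $\liminf\min_xR_L(x)>L$ for a large fixed $L$, and apply Lemma \ref{lem:mis}. The constants below depend only on $q$. All estimates hold uniformly in $x$, far enough along the sequence. Write $\pi_t=Pe^{t\Delta}$, and let $\delta_x$ be the point mass at $x$.

\emph{Step 1: The walk spreads slowly.} For $1\le t\le L$, let $S_t(x)$ be the ball of radius $C_1r\sqrt t$ around $x$ in its copy of $G$. Steps of the walk have size at most $r$ and conditional mean $o(r)$. The walk uses an added edge within a fixed time with probability $o(1)$. So by Chebyshev's inequality, for a suitable $C_1$,
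\[
(\pi_t\delta_z)(S_t(x))\ge1/2
\]
whenever $z$ is $x$ or a friend of $x$ in the same copy. Since $k\le2$, we have $|S_t(x)|\le C\,d\,t$ for a constant $C$. By the Cauchy--Schwarz inequality, for every vector $\nu\ge0$,
\begin{equation}\label{eq:cs}
d\|\nu\|^2\ge\nu(S_t(x))^2/(Ct).
\end{equation}
In particular, $d\|\pi_t\delta_x\|^2\ge1/(4Ct)$.

Put $T_0=e^{64C}$ and $\iota=4/T_0$, and take $L\ge T_0$. Suppose a probability vector $\mu$ has $I\ge\iota$. Added edges contribute $o(1)$ to $\sum_yJ_y/d=1$, so some $y$ has $\mu$-mass at least $\iota/2$ on its friends in its own copy. Applying \eqref{eq:cs} to $S_t(y)$ gives
\begin{equation}\label{eq:restart}
d\|\pi_t\mu\|^2\ge\frac{\iota^2}{16Ct}\qquad\text{for }1\le t\le L .
\end{equation}

\emph{Step 2: Influence concentrates at every scale.} Define a quadratic seminorm by
\[
|\nu|_*^2=\int_0^{T_0}d\,\|\pi_t\nu\|^2\,dt .
\]
Then $|\delta_y|_*\ge4$ for every $y$. Since $e^{t\Delta}$ is a contraction, $|\mu|_*^2\le T_0I\le T_0$.

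By (P3), under $\tP_x$ the vector $\mu$ jumps by $J_y(\delta_y-\mu)/(1+J_y)$ at rate $(1+J_y)/d$. Its drift is therefore $\Delta\mu$, and the drift of $|\mu|_*^2$ is
\[
\big(d\|\pi_{T_0}\mu\|^2-I\big)+\frac1d\sum_y\frac{J_y^2}{1+J_y}\,|\delta_y-\mu|_*^2 .
\]
When $I<\iota$ we have $|\mu|_*\le2$ and so $|\delta_y-\mu|_*\ge2$. The drift is then at least $-I+2I=I$.

Put $M=e^{17CT_0}$ and take $1\le t\le L/(M+1)$. Let $T$ be the first time at or after $t$ with $I\ge\iota$. The drift bound gives
\[
\tE_x\int_t^{\min(T,Mt)}I_s\,ds\le T_0 .
\]
We claim that $\tP_x[T\le Mt]\ge1/4$. Suppose not. Since $\tE_x[P\mu_s]=\pi_s\delta_x$, for every $s\in[t,Mt]$ we would have
\[
\tE_x\big[(P\mu_s)(S_s(x))\,\one\{T>s\}\big]\ge1/4 .
\]
By \eqref{eq:cs} and Jensen's inequality, $\tE_x[I_s\one\{T>s\}]\ge1/(16Cs)$. The integral of this over $[t,Mt]$ is $17T_0/16$, a contradiction.

\emph{Step 3: Summing over scales.} Given the rings up to $T$, the mean of $P\mu_{T+s}$ is $\pi_s\mu_T$. By Jensen's inequality and \eqref{eq:restart}, the conditional mean of $I_{T+s}$ is at least $\iota^2/(16Cs)$ for $1\le s\le t$. With the claim, this gives
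\[
\tE_x\int_t^{(M+1)t}I_s\,ds\ge\frac{\iota^2\ln t}{64C}.
\]
By (P3), the drift of $\ln W$ is $\frac1d\sum_y[(1+J_y)\ln(1+J_y)-J_y]\ge I/4$. Summing over $t=(M+1)^i$, we obtain a constant $C_2>0$ with
\[
\tE_x\ln W_L\ge C_2(\ln L)^2\qquad\text{for all large fixed }L .
\]

\emph{Step 4: Comparing with entropy.} By definition,
\[
\tE_xY_L=L+\tE_x\ln W_L-\tE_x\ln\frac1{\mu_L(X_L)} .
\]
Let $S$ be the ball of radius $L^2r$ around $x$ in its copy. For large $L$ we have $\tP_x[X_L\notin S]\le L^{-2}$. Since $1/\mu_L(X_L)\le Z_L$, this event contributes at most $\sqrt{10}$ to the last expectation, by \eqref{eq:moment} and Cauchy--Schwarz. By (P2), the event $X_L\in S$ contributes
\[
\tE_x\sum_{y\in S}\mu_L(y)\ln\frac1{\mu_L(y)}\le1+\ln\tE_x\,\#\{y\in S:\mu_L(y)>0\}.
\]
Every vertex other than $x$ with positive mass has rung. So the expected count is at most $1+L+L|S|/d\le C_3L^5$ for a constant $C_3$. Thus
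\[
\tE_xY_L\ge L+C_2(\ln L)^2-5\ln L-\ln C_3-5,
\]
which exceeds $L+1$ for large $L$. By \eqref{eq:R} and Lemma \ref{lem:mis}, society mislearns.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $j\ge3$. Let $f_j$ be the density at zero of a sum of $j$ independent uniform variables on $[-\frac12,\frac12]$. Equivalently, $f_j$ is the probability that a sum of $j-1$ of them lies in $[-\frac12,\frac12]$. When $q=1$, the number of closed walks of length $j$ from an agent $x$ is $(f_j^k+o(1))D^{j-1}$. Only $O(D^{j-2})$ of them fail to be cycles. For general $q$, the expected number that are cycles is therefore $(q^jf_j^k+o(1))D^{j-1}$.

Each of the fewer than $D$ potential links at $x$ changes this number by $O(D^{j-2})$. Each of the $O(D^2)$ other relevant links changes it by $O(D^{j-3})$. By the bounded differences inequality, a deviation of $\epsilon D^{j-1}$ has probability at most $2e^{-c(\epsilon,j,k)D}$, for some $c(\epsilon,j,k)>0$. A union bound and the Borel--Cantelli lemma give $\kappa_j=qf_j^k$ for all $j$, almost surely.

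Ball (1986) proves that every hyperplane section of the unit cube has volume at most $\sqrt2$. Applied to the central section orthogonal to the main diagonal, this gives $f_j\le\sqrt{2/j}$. By convexity,
\[
\sum_{j\ge3}(2/j)^{k/2}\le\int_{5/2}^\infty(2/z)^{k/2}\,dz .
\]
The integral is decreasing in $k$. It is less than $3.6$ for $k=3$ and less than $0.96$ for $k=5$. So $\sum_{j\ge3}\kappa_j<1$ in both cases of (ii), and Proposition \ref{prop:cycles} applies.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arieli, I., F. Sandomirskiy, and R. Smorodinsky (2020): ``On social networks that support learning,'' arXiv:2011.05255.

Bahar, G., I. Arieli, R. Smorodinsky, and M. Tennenholtz (2020): ``Multi-issue social learning,'' \emph{Mathematical Social Sciences}, 104.

Ball, K. (1986): ``Cube slicing in $\mathbb R^n$,'' \emph{Proceedings of the American Mathematical Society}, 97.

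Birkner, M. (2004): ``A condition for weak disorder for directed polymers in random environment,'' \emph{Electronic Communications in Probability}, 9.

Carmona, P. and Y. Hu (2002): ``On the partition function of a directed polymer in a Gaussian random environment,'' \emph{Probability Theory and Related Fields}, 124.

Carmona, P. and Y. Hu (2006): ``Strong disorder implies strong localization for directed polymers in a random environment,'' \emph{ALEA}, 2.

Comets, F., T. Shiga, and N. Yoshida (2003): ``Directed polymers in a random environment: path localization and strong disorder,'' \emph{Bernoulli}, 9.

Comets, F. and V. Vargas (2006): ``Majorizing multiplicative cascades for directed polymers in random media,'' \emph{ALEA}, 2.

Cosco, C., I. Seroussi, and O. Zeitouni (2021): ``Directed polymers on infinite graphs,'' \emph{Communications in Mathematical Physics}, 386; arXiv:2010.09503.

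Dasaratha, K. and K. He (2020): ``Network structure and naive sequential learning,'' \emph{Theoretical Economics}, 15, 415--444.

Dasaratha, K. and K. He (2021): ``An experiment on network density and sequential learning,'' \emph{Games and Economic Behavior}, 128; arXiv:1909.02220.

Eyster, E. and M. Rabin (2010): ``Naive herding in rich-information settings,'' \emph{American Economic Journal: Microeconomics}, 2.

Eyster, E. and M. Rabin (2014): ``Extensive imitation is irrational and harmful,'' \emph{Quarterly Journal of Economics}, 129.

Finner, H. (1992): ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Annals of Probability}, 20.

Golub, B. and M. O. Jackson (2010): ``Naive learning in social networks and the wisdom of crowds,'' \emph{American Economic Journal: Microeconomics}, 2.

Guo, W., E. Xiong, and J. Gao (2026): ``Robust sequential learning in random order networks,'' arXiv:2602.08953.

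Harper, L. H. (1964): ``Optimal assignments of numbers to vertices,'' \emph{Journal of the Society for Industrial and Applied Mathematics}, 12.

Hart, S. (1976): ``A note on the edges of the $n$-cube,'' \emph{Discrete Mathematics}, 14.

Kahane, J.-P. and J. Peyri\`ere (1976): ``Sur certaines martingales de Benoit Mandelbrot,'' \emph{Advances in Mathematics}, 22.

Lacoin, H. (2010): ``New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$,'' \emph{Communications in Mathematical Physics}, 294.

Liggett, T. M. (1985): \emph{Interacting Particle Systems}, Springer.

Nagahata, Y. and N. Yoshida (2010): ``Localization for a class of linear systems,'' \emph{Electronic Journal of Probability}, 15; arXiv:0907.4200.

\endgroup
\end{document}
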